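\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,parskip}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\J}{{\bf J}}
\newcommand{\Bin}{\mathrm{Bin}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\title{On the Worst-case Tails of the Median of Incomplete U-Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The median of incomplete U-statistics (MoIU) estimates the mean of a pairwise kernel from $n$ observations by the median of $K$ averages, each taken over $M$ random pairs. Assuming only a finite variance, Hieu and Ledent showed that it is sub-Gaussian at level $\delta$ when $M$ is a small multiple of $n/\log(2/\delta)$, and no better than Chebyshev's inequality when $M\ge 8en$. We determine how it behaves under the other tunings. For independent blocks, drawn with or without replacement, we compute the worst-case confidence radius up to universal constants for every $n$ and $M$, every $K\le\binom n2$ and every $\delta<1/2$. The same formula holds for the geometric median in any dimension. The passage between the two known regimes is a staircase: if $M/n\to c$ and $K\to\infty$, the worst-case probability of an error $\gamma\sigma/\sqrt n$ has order $\gamma^{-2\lceil(\log2)/(2c)\rceil}$. This limit also holds under Bernoulli sampling and under sampling without replacement across blocks. Chebyshev tails therefore begin at $c=(\log2)/2$. Finally, we show that the tuning of Hieu and Ledent is necessary for a sub-Gaussian radius, and we find the exponential price of exceeding their block size. The main tool is an inequality for bounded U-statistics obtained by counting matchings.
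\end{abstract}

\section{Introduction}

Median-of-means estimators turn a variance bound into an exponential confidence bound. With about $\log(1/\delta)$ disjoint blocks, the median of the block averages has error $O(\sigma\sqrt{\log(1/\delta)/n})$ with probability $1-\delta$ \cite{DLLO}. For the mean $\theta$ of a pairwise kernel, Laforgue, Cl\'emen\c{c}on and Bertail \cite{LCB} proposed a version in which each of $K$ blocks consists of $M$ pairs drawn at random from the whole sample. The resulting estimator $\widehat\theta$ is the median of incomplete U-statistics (MoIU). Its blocks share observations, so the classical analysis does not apply. Hieu and Ledent \cite{HL} recently overcame this difficulty, and we start by recalling their results.

\begin{theorem}[cf.\ \cite{HL}, Theorems 3.1, 3.2 and Proposition 5.2]\label{thm:HL}
Consider real kernels of variance at most $\sigma^2$ and independently drawn blocks. There are universal constants $c_0,C_0>0$ with the following properties.
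\begin{enumerate}
\item[(i)] If $M=\lfloor c_0n/\log(2/\delta)\rfloor\ge1$ and $K\ge C_0\log(2/\delta)$, then $|\widehat\theta-\theta|\le C_0\sigma\sqrt{\log(2/\delta)/n}$ with probability at least $1-\delta$.
\item[(ii)] If $M\ge8en$ and $\gamma\ge\frac12$, then $\P(|\widehat\theta-\theta|\ge\gamma\sigma/\sqrt n)\ge1/(8e\gamma^2)$ for some kernel and distribution.
\end{enumerate}
\end{theorem}

Part (i) describes one tuning at one confidence level, and part (ii) describes very large blocks. Neither gives the tail of the estimator when $M=n/10$, or its accuracy at a confidence level for which it was not tuned. This work supplies matching upper and lower bounds across all these regimes. For $M=n/10$ and many blocks, for instance, the worst-case tail has order $\gamma^{-8}$.

\section{Problem Formulation}

Let $S_n=(X_1,\dots,X_n)$, $n\ge2$, be an i.i.d.\ sample in a space $\mathcal Z$, and let $h:\mathcal Z^2\to\R^d$ be symmetric with mean $\theta=\E h(X_1,X_2)$. For fixed $d$ and $\sigma>0$, let $\mathcal M_\sigma$ be the class of all spaces, distributions and kernels with $\E\|h(X_1,X_2)-\theta\|^2\le\sigma^2$. Write $\Lambda_n$ for the set of the $N=\binom n2$ pairs of indices, and $h_p=h(X_i,X_j)$ for $p=(i,j)\in\Lambda_n$. Given random blocks $\J_1,\dots,\J_K$ of pairs, independent of $S_n$, define
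\begin{align}
U_k\triangleq\frac1{|\J_k|}\sum_{p\in\J_k}h_p,\qquad \widehat\theta\triangleq\arg\min_{z\in\R^d}\sum_{k=1}^K\|z-U_k\|.
\end{align}
When the minimizers form a segment we take its midpoint, so $\widehat\theta$ is the usual median for $d=1$. We consider four sampling schemes.
\begin{itemize}
\item \textbf{WR}: the blocks are independent, and each consists of $M$ uniform draws from $\Lambda_n$ with replacement.
\item \textbf{WoR}: the blocks are independent uniform $M$-subsets of $\Lambda_n$.
\item \textbf{Across}: $KM\le N$ pairs are drawn without replacement and split into $K$ blocks of size $M$.
\item \textbf{Bernoulli}: each block contains each pair independently with probability $M/N$. An empty block has $U_k=0$.
\end{itemize}
The first three are studied in \cite{HL}, where the fourth is suggested for future work.

\textbf{The Question}: What are the worst-case tail and the worst-case confidence radius,
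\begin{align}
T(\varepsilon)\triangleq\sup_{\mathcal M_\sigma}\P\big(\|\widehat\theta-\theta\|\ge\varepsilon\big),\qquad R(\delta)\triangleq\inf\{\varepsilon>0:T(\varepsilon)\le\delta\},
\end{align}
as functions of $n$, $M$ and $K$? Probabilities are over both the sample and the blocks. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only.

\textbf{The Challenge}: The tails turn out to be polynomial, so any loss in their exponent becomes an unbounded loss in $R(\delta)$. The argument of \cite{HL} uses Hoeffding's decoupling, which replaces the overlapping blocks by about $n/(2M)$ disjoint ones. Half of those are spoiled by $n/(4M)$ outliers, whereas it takes about $n\log2/(2M)$ outliers to spoil half of a large number of random blocks. We need the second count exactly, including its rounding. We must also rule out cheaper ways for a kernel to move the median, such as large values on a general graph of pairs or an accumulation of moderate values.

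\section{Main Results}

Table \ref{tab:results} summarizes the results. They are stated in terms of
\begin{align}
D_s\triangleq\binom n2-\binom{n-s}2,
\end{align}
the number of pairs that contain at least one of $s$ given indices.

\begin{table}[ht]
\centering
\caption{Summary of results. Each holds in every dimension $d$.}
\label{tab:results}
\begin{tabular}{lll}
\toprule
\textbf{Result} & \textbf{Schemes} & \textbf{Conclusion}\\
\midrule
Theorem \ref{thm:main} & WR, WoR & $R(\delta)$ up to universal constants\\
Theorem \ref{thm:stair} & All four & Tail of order $\gamma^{-2\lceil(\log2)/(2c)\rceil}$ when $M/n\to c$\\
Corollary \ref{cor:necessary} & WR, WoR & Necessity of the tuning in Theorem \ref{thm:HL}(i)\\
Corollary \ref{cor:price} & WR, WoR & $R(\delta)\asymp\sigma M^{-1/2}\delta^{-M/(n\log2)}$ with many blocks\\
\bottomrule
\end{tabular}
\end{table}

\subsection{An Inequality for Bounded U-Statistics}

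If a kernel takes values in $[0,1]$, then $s-1$ exceptional observations contribute at most $D_{s-1}$ to its sum over all pairs. The next result says that, whatever the kernel, going beyond this level is as costly as producing $s$ exceptional observations.

\begin{proposition}\label{prop:match}
Let $g:\mathcal Z^2\to[0,1]$ be symmetric with mean $q$, and let $W=\sum_{i<j}g(X_i,X_j)$. If $s\ge1$ and $D_{s-1}\le N/2$, then
\begin{align}
\boxed{\E\,(W-D_{s-1})_+\le\frac n{17}\Big(\frac{24\,nq}{s}\Big)^s.}
\end{align}
\end{proposition}

\begin{proof}[Proof (Sketch)]
A graph with $D_{s-1}+x$ edges has at least $x(n/17)^{s-1}$ matchings of size $s$. This bound is linear in $x$, so it extends to weighted graphs. The kernel values along a matching are independent, so each matching has expected weight $q^s$. The full proof is in Appendix \ref{app:match}.
\end{proof}

\subsection{The Confidence Radius}

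Let $N_j=N$ under WR and $N_j=N-j$ under WoR. For real $x\ge0$ put
\begin{align}
\pi(x)\triangleq1-\prod_{j=0}^{M-1}\Big(1-\frac x{N_j}\Big)_+ .
\end{align}
For integer $x$, this is the probability that a block meets a given set of $x$ pairs. Define $D_*$, an integer $r\ge1$ and a fraction $\eta\in(0,1]$ by
\begin{align}
\pi(D_*)=\tfrac12,\qquad D_*=D_{r-1}+\eta\,(D_r-D_{r-1}).
\end{align}
Thus $r$ is the least number of outliers that a block meets with probability at least $\frac12$. It is close to $n\log2/(2M)$ when $1\ll M\ll n$. Only a fraction $\eta$ of the pairs of the last outlier is needed. Finally, let
\begin{align}
F_s\triangleq\P\big(\Bin(K,\pi(D_s))\ge K/2\big)
\end{align}
be the probability that $s$ given observations reach at least half of the blocks.

\begin{theorem}\label{thm:main}
Consider WR or WoR, with $K\le N$ and $0<\delta<\frac12$. If $r=1$, which holds whenever $M\ge n(\log2)/2$, then $R(\delta)\asymp\sigma/\sqrt{n\delta}$. If $r\ge2$, then
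\begin{align}\label{eq:main}
\boxed{R(\delta)\asymp\frac{\sigma}{\sqrt M}\max\left\{\min\Big(\delta^{-\frac1{2(r-1)}},(\eta\delta)^{-\frac1{2r}}\Big),\ \max_{\substack{1\le s<r\\F_s\ge\delta}}\sqrt{\frac rs}\Big(\frac{F_s}{\delta}\Big)^{\frac1{2s}}\right\},}
\end{align}
where an empty inner maximum is omitted. The constants do not depend on $n,M,K,\delta$ or $d$.
\end{theorem}

Each term corresponds to a way of failing. In the first, the sample contains $r-1$ outliers and one further observation that gives a large kernel value with only a fraction $\eta$ of its partners. In the term indexed by $s$, there are only $s<r$ outliers, but the blocks happen to draw them too often. The theorem says that no kernel does worse than these examples, up to a constant factor.

\begin{proof}[Proof (Sketch)]
Give the pair $p$ the weight $\min\{1,C\|h_p-\theta\|^2/(M\varepsilon)^2\}$ and let $W$ be the total weight. Outside a negligible event, and given the sample, the failure probability is at most $28\,\P(\Bin(K,\pi(W))\ge K/2)$. The sample thus acts as though $W$ of its pairs were corrupted. Proposition \ref{prop:match} controls $W$ between each two consecutive levels $D_s$. The full proof is in Appendix \ref{app:main}.
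\end{proof}

\begin{remark}
The condition $K\le N$ holds whenever MoIU uses no more kernel evaluations than the complete U-statistic. It is needed only for the lower bound, and only when $r\ge2$ and $\eta<1/n$.
\end{remark}

\subsection{Blocks Proportional to the Sample Size}

When $M$ is proportional to $n$ and $K$ grows, the answer is simpler and is the same for all the schemes.

\begin{theorem}\label{thm:stair}
Consider any of the four schemes. Let $n\to\infty$ with $M/n\to c\in(0,\infty)$ and $K\to\infty$, and put $s=\lceil(\log2)/(2c)\rceil$. There are $C_1,C_2>0$, depending only on $c$, such that for every $\gamma\ge1$,
\begin{align}
\boxed{\frac{C_1}{\gamma^{2s}}\le\liminf_{n\to\infty}T\Big(\frac{\gamma\sigma}{\sqrt n}\Big)\le\limsup_{n\to\infty}T\Big(\frac{\gamma\sigma}{\sqrt n}\Big)\le\frac{C_2}{\gamma^{2s}}.}
\end{align}
\end{theorem}

The tail has order $\gamma^{-2}$ for $c\ge\frac{\log2}2$, order $\gamma^{-4}$ for $\frac{\log2}4\le c<\frac{\log2}2$, order $\gamma^{-6}$ for $\frac{\log2}6\le c<\frac{\log2}4$, and so on. The exact threshold for Chebyshev tails is therefore $(\log 2)/2\approx0.347$, compared with the sufficient value $8e\approx21.7$ in Theorem \ref{thm:HL}(ii). For the Across scheme, this whole regime lies outside the range $KM^2\le N$ of the upper bound in \cite{HL}. The proof is in Appendix \ref{app:stair}.

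\section{Impossibility Results}

Write $L=\log(1/\delta)$. The restriction on block size found in \cite{HL} is $M=O(n)$. The first corollary shows that a sub-Gaussian radius at a small level $\delta$ forces the tuning of Theorem \ref{thm:HL}(i), namely $M\asymp n/L$ and $K\gtrsim L$.

\begin{corollary}\label{cor:necessary}
In the setting of Theorem \ref{thm:main}, suppose that $R(\delta)\le B\sigma\sqrt{L/n}$ for some $B\ge2$. Then
\begin{align}
M\gtrsim\frac n{B^2L},\qquad \min(M,n)\lesssim\frac{n\log B}{L},\qquad K\gtrsim\frac L{\log B}.
\end{align}
\end{corollary}

The second gives the cost of oversized blocks, with the exact constant in the exponent.

\begin{corollary}\label{cor:price}
In the setting of Theorem \ref{thm:main}, suppose that $M\le n$, $L\le\min\{n,(n/M)^2\}$ and $K\ge128L+L^2M/n$. Then
\begin{align}
R(\delta)\asymp\frac\sigma{\sqrt M}\exp\Big(\frac{ML}{n\log2}\Big).
\end{align}
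\end{corollary}

In this range, the choice $M=xn/L$ inflates the sub-Gaussian radius by a factor of order $x^{-1/2}e^{x/\log2}$, and further blocks do not reduce the loss. Both corollaries are proved in Appendix \ref{app:cor}.

\section{Related Works}

\textbf{Medians of U-Statistics}: Joly and Lugosi \cite{JL} studied medians of U-statistics built from a partition of the sample. Randomized blocks and MoIU come from \cite{LCB}. The closest work to ours is \cite{HL}, which also proves a sub-Gaussian bound for the geometric median. Recent concentration results treat incomplete U-statistics on arbitrary sampling graphs \cite{Ke}, U-processes of growing order \cite{MY}, and the removal of the integer rounding in Hoeffding's decoupling \cite{ACKW}. We know of no earlier two-sided bound for MoIU under general tuning.

\textbf{Tails and Breakdown Points}: The principle that breakdown governs the tails of an estimator under heavy-tailed noise is due to Jure\v ckov\'a \cite{Jur} and He, Jure\v ckov\'a, Koenker and Portnoy \cite{HJKP}. Their results concern location and regression models, on a logarithmic scale, as the error tends to infinity with the sample size and the distribution fixed. Brunet-Saumard, Genetay and Saumard \cite{BGS} showed that the median of many bootstrap means of size $m$ has breakdown point $1-2^{-1/m}$. Our constant $\log2$ has the same origin. A breakdown calculation suggests our lower bounds, which use rare large values as in Catoni \cite{Cat}. The main work here is the converse, uniformly over kernels, distributions and parameters.

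\textbf{Tools}: Erd\H os and Gallai \cite{EG} found the number of edges that forces a matching of given size, and Keough and Radcliffe \cite{KR} identified the graphs with the fewest such matchings. We need only a rough count, which we prove by a standard degree dichotomy (cf.\ \cite{BDE}). Bounding an upper tail by counting independent subfamilies goes back at least to Erd\H os and Tetali \cite{ET}. Our truncation follows Fuk and Nagaev \cite{FN}. The use of Kneser eigenvalues for disjoint blocks follows Frankl and Kupavskii \cite{FK}.

\section{Conclusion}

We determined the worst-case confidence radius of MoIU with independent blocks, up to universal constants and in every dimension. It is governed by the number of outliers that reach half of the blocks. Because this number is an integer, the tail exponent changes in steps as $M/n$ varies.

Several questions remain. For the Across and Bernoulli schemes we proved only the limit in Theorem \ref{thm:stair}, and not a finite-sample formula. The class $\mathcal M_\sigma$ constrains only the total variance, so the radius over degenerate kernels may be smaller. We have not tried to optimize the universal constants. For kernels of higher order, our method would require a counting form of the Erd\H os matching problem for hypergraphs.

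\newpage
\appendix
\section{Table of Notations}

\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Notation} & \textbf{Description}\\
\midrule
$N$ & Number of pairs, $\binom n2$\\
$D_s$ & Number of pairs meeting $s$ given indices\\
$\pi(x)$ & Probability that a block meets $x$ given pairs\\
$D_*,r,\eta$ & $\pi(D_*)=\frac12$ and $D_*=D_{r-1}+\eta(n-r)$\\
$\kappa$ & $\sum_{j<M}1/N_j$, which is at least $M/N$\\
$k_0$ & $\lceil K/2\rceil$\\
$F(u)$ & $\P(\Bin(K,u)\ge k_0)$\\
$G(x)$ & $F(\pi(x))$, so that $F_s=G(D_s)$\\
\bottomrule
\end{tabular}
\end{center}

We use without comment that $D_s-D_{s-1}=n-s$, that $s(n-1)/2\le D_s\le s(n-1)$, and that $F(\frac12)\ge\frac12$.

\section{Preliminaries}

\subsection{Hitting Probabilities}

\begin{lemma}\label{lem:basic}
Under WR or WoR the following hold.
\begin{enumerate}
\item[(i)] On $[0,D_*]$ the function $\pi$ is concave and $\kappa/2\le\pi'\le\kappa$.
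\item[(ii)] $D_*\le N/2$ and $r\ge n/(4M)$. If $r\ge2$, then $n\ge5$, $r\le n/2$ and $r\le2n/M$.
\item[(iii)] If $0\le x\le y\le z\le D_*$ and $x<z$, then $G(y)-G(x)\le4\,\frac{y-x}{z-x}\,(G(z)-G(x))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) On $[0,D_*]$, the function $1-\pi$ is a product of positive decreasing affine functions, so it is convex. Hence $\pi'\le\pi'(0)=\kappa$. Also $\pi'(x)=(1-\pi(x))\sum_j(N_j-x)^{-1}\ge\kappa/2$.

(ii) The bound $\pi(x)\ge x/N$ gives $D_*\le N/2$. A union bound gives $\frac12\le\pi(D_r)\le MD_r/N\le2Mr/n$. Next, since $\binom{n-t}2/\binom n2\le(1-t/n)^2$,
\begin{align}\label{eq:half}
D_t\le N/2\implies t\le(1-2^{-1/2})\,n.
\end{align}
Let $r\ge2$. Then $D_1<N/2$, so $n\ge5$, and \eqref{eq:half} gives $r\le0.3n+1\le n/2$. By (i), $D_*\le1/\kappa\le N/M$. Therefore $r-1\le n/M$ and $r\le2n/M$.

(iii) The derivative $F'(u)$ is a constant multiple of $[u(1-u)]^{k_0-1}(1-u)^{K+1-2k_0}$, and the last exponent is $0$ or $1$. So $F'(u)\le2F'(u')$ for $u\le u'\le\frac12$. With (i), this gives $G'(w)\le4G'(w')$ for $w\le w'\le D_*$. Apply this to $w=x+t(y-x)$ and $w'=x+t(z-x)$, and integrate over $t\in[0,1]$.
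\end{proof}

A binomial variable with an integer mean is at least its mean with probability at least $\frac12$ \cite{JS}. Keeping each success of a $\Bin(n,s/n)$ variable with probability $\lambda/s$ then shows that, for integers $1\le s\le n$,
\begin{align}\label{eq:thin}
\P\big(\Bin(n,\lambda/n)\ge s\big)\ge\tfrac12(\lambda/s)^s,\qquad0<\lambda\le s.
\end{align}

\subsection{Medians}

The next lemma follows the argument of Minsker \cite[Lemma 2.1]{Min}, but keeps the individual distances. This lets us work at the exact threshold $K/2$.

\begin{lemma}\label{lem:geo}
Let $z$ be a geometric median of $z_1,\dots,z_K\in\R^d$. If $\|z-y\|\ge t>0$, then
\[\sum_{k=1}^K\min\{1,\|z_k-y\|^2/t^2\}\ge K/2.\]
\end{lemma}

\begin{proof}
We may take $y=0$ and $t=1$. Let $b_k$ be the one-sided derivative of $\|\cdot-z_k\|$ at $z$ in the direction $-z/\|z\|$. Always $b_k\le1$. If $\|z_k\|<1$, then $b_k=-\cos\varphi$, where $\varphi$ is the angle between $-z$ and $z_k-z$. This angle is acute and $\sin\varphi\le\|z_k\|$, so $b_k\le-\cos^2\varphi\le\|z_k\|^2-1$. In both cases $b_k\le2\min\{1,\|z_k\|^2\}-1$. Minimality of $z$ gives $\sum_kb_k\ge0$.
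\end{proof}

We also need a binomial comparison of the type proved by Bentkus \cite{Ben}. The following crude form has a short proof.

\begin{lemma}\label{lem:bin}
If $Z_1,\dots,Z_K$ are i.i.d.\ in $[0,1]$ with mean at most $u\le1$, then $\P(\sum_kZ_k\ge K/2)\le28F(u)$.
\end{lemma}

\begin{proof}
Given $Z=(Z_k)$, let $B_k$ be independent Bernoulli variables with parameters $Z_k$. Unconditionally $\sum_kB_k\sim\Bin(K,\E Z_1)$. It is therefore enough to show that $\P(\sum_kB_k\ge k_0\mid Z)\ge1/28$ whenever $\sum_kZ_k\ge K/2$.

Fix such a $Z$. Lowering the parameters can only lower this probability, so assume that they sum to $k_0-\frac12$. Then $\Sigma=\sum_kB_k-k_0+\frac12$ is centered and $|\Sigma|\ge\frac12$, so its variance $\tau^2$ is at least $\frac14$. Hence $\E\Sigma^4\le3\tau^4+\tau^2\le7\tau^4$. By the H\"older and Cauchy--Schwarz inequalities,
\[\frac{\tau}{\sqrt7}\le\frac{\tau^3}{(\E\Sigma^4)^{1/2}}\le\E|\Sigma|=2\E\Sigma_+\le2\tau\sqrt{\P(\Sigma>0)}.\qedhere\]
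\end{proof}

\section{Proof of Proposition \ref{prop:match}}\label{app:match}

For a graph $\Gamma$, let $|\Gamma|$ be its number of edges and $m_t(\Gamma)$ its number of matchings with $t$ edges. In the next lemma we write $D_t(n)$ for $D_t$.

\begin{lemma}\label{lem:count}
Let $b\ge1$, $t\ge0$ and $n\ge3t+2b-1$ be integers. Every graph $\Gamma$ on $n$ vertices satisfies
\[m_{t+1}(\Gamma)\ge b^t\big(|\Gamma|-D_t(n)\big).\]
\end{lemma}

\begin{proof}
We use induction on $t$. For $t=0$ there is equality. Let $t\ge1$, and assume that $x=|\Gamma|-D_t(n)>0$, since otherwise there is nothing to prove. Note that
\[D_t(n)-D_{t-1}(n-1)=n-1,\qquad D_t(n)-D_{t-1}(n-2)=n+t-2,\]
and that the induction hypothesis applies with $t-1$ to graphs on $n-1$ or $n-2$ vertices.

Suppose that some vertex has degree at least $2t+b$. Deleting it leaves at least $D_{t-1}(n-1)+x$ edges, and hence at least $b^{t-1}x$ matchings of size $t$. Each of these extends in at least $b$ ways by an edge at the deleted vertex. The extensions are all distinct, which proves the bound.

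Otherwise all degrees are at most $2t+b-1$. Deleting both ends of an edge then removes at most $4t+2b-3\le n+t-2$ edges, and leaves at least $D_{t-1}(n-2)+x$. So each edge lies in at least $b^{t-1}x$ matchings of size $t+1$, and
\[(t+1)\,m_{t+1}(\Gamma)\ge|\Gamma|\,b^{t-1}x.\]
Finally, $|\Gamma|\ge t(n-t)\ge2tb\ge(t+1)b$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:match}]
Put $t=s-1$. By \eqref{eq:half}, $n-3t\ge(3/\sqrt2-2)n>2n/17$. So Lemma \ref{lem:count} applies with $b=\lceil(n-3t)/2\rceil\ge n/17$. Given $S_n$, form a random graph by keeping each pair $(i,j)$ independently with probability $g(X_i,X_j)$. Averaging the lemma over this graph gives
\[\Big(\frac n{17}\Big)^{s-1}(W-D_{s-1})_+\le\sum_{\mathcal A}\prod_{(i,j)\in\mathcal A}g(X_i,X_j),\]
where $\mathcal A$ ranges over the sets of $s$ disjoint pairs. The positive part is allowed because the right side is nonnegative. Each product has expectation $q^s$, and there are at most $N^s/s!\le(en^2/(2s))^s$ of them. The result follows because $17e/2<24$.
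\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Reduction to a Bounded U-Statistic}

Fix a model in $\mathcal M_\sigma$, a level $\varepsilon>0$ and a truncation parameter $0<a\le\frac14$. Define
\[Y_p=\frac{h_p-\theta}{M\varepsilon},\qquad\lambda=\frac{n\sigma^2}{M^2\varepsilon^2},\]
so that $\E Y_p=0$ and $\E\|Y_p\|^2\le\lambda/n$. Call a pair \emph{light} if $\|Y_p\|\le a$, and \emph{heavy} otherwise. Put
\[W=\sum_{p\in\Lambda_n}\min\Big\{1,\frac{\|Y_p\|^2}{a^2}\Big\},\qquad V=\frac1N\sum_{p\text{ light}}Y_p.\]
Proposition \ref{prop:match} applies to $W$, with $nq\le\lambda/a^2$.

\begin{lemma}\label{lem:reduce}
Suppose that each block has the WR law, or that each has the WoR law. Fix a sample with $W<D_*$ and $\|V\|\le1/(4M)$. Let $\bar Y$ be the average of $Y_p$ over the light pairs, and set
\[Z_k=\min\Big\{1,\ 4\Big\|\frac{U_k-\theta}\varepsilon-M\bar Y\Big\|^2\Big\}.\]
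Then $\|\widehat\theta-\theta\|\ge\varepsilon$ implies $\sum_kZ_k\ge K/2$. Moreover, $\E[Z_k\mid S_n]\le\pi(W)$.
\end{lemma}

\begin{proof}
The number $H$ of heavy pairs satisfies $H\le W<N/2$. So $\|M\bar Y\|\le2M\|V\|\le\frac12$. The first claim follows from Lemma \ref{lem:geo}, applied to the points $(U_k-\theta)/\varepsilon$ with $y=M\bar Y$ and $t=\frac12$.

A block meets a heavy pair with probability $\pi(H)$. Given that it does not, it is a sample of size $M$, with or without replacement, from the light pairs. In either case the vector
\[\frac{U_k-\theta}\varepsilon-M\bar Y=\sum_{p\in\J_k}(Y_p-\bar Y)\]
has second moment at most $M$ times the average of $\|Y_p\|^2$ over the light pairs. That average is $a^2(W-H)/(N-H)$. By Lemma \ref{lem:basic}(i),
\begin{align}\label{eq:EZ}
\E[Z_k\mid S_n]\le\pi(H)+\frac{8a^2M}N(W-H)\le\pi(H)+\frac\kappa2(W-H)\le\pi(W),
\end{align}
which is the second claim.
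\end{proof}

\begin{lemma}\label{lem:light}
If $\zeta\triangleq4eM\lambda/(an)\le1$, then $\P(\|V\|>1/(4M))\le2\zeta^{\,n/(48aM)}$.
\end{lemma}

\begin{proof}
Since $\E Y_p=0$, we have $\|\E V\|\le\E[\|Y_p\|;\|Y_p\|>a]\le\lambda/(an)\le1/(8M)$.

Let $n'=\lfloor n/2\rfloor\ge n/3$. By Hoeffding's representation \cite{Hoe}, $n'(V-\E V)$ is an average, over permutations of the sample, of sums of $n'$ i.i.d.\ centered vectors $\xi_i$. These satisfy $\|\xi_i\|\le2a$ and $\E\|\xi_i\|^2\le\lambda/n$. For independent centered vectors in a Hilbert space and $t>0$,
\[\E\cosh\Big(t\Big\|\sum_i\xi_i\Big\|\Big)\le\prod_i\E\big(e^{t\|\xi_i\|}-t\|\xi_i\|\big);\]
see \cite[proof of Theorem 3.1]{Pin}. Since $(e^x-1-x)/x^2$ is increasing, each factor is at most $1+\lambda e^{2at}/(4a^2n)$. The inequalities of Jensen and Markov now give
\[\P\Big(\|V-\E V\|\ge\frac1{8M}\Big)\le2\exp\Big(-\frac{tn'}{8M}+\frac{n'\lambda e^{2at}}{4a^2n}\Big).\]
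With $e^{2at}=e/\zeta$, the right side equals $2\zeta^{\,n'/(16aM)}$.
\end{proof}

\subsection{Upper Bound for $r\ge2$}

For $0<\delta\le1$ define
\begin{align}\label{eq:lam}
\lambda_\delta\triangleq\min\Big\{r\max\big(\delta^{\frac1{r-1}},(\eta\delta)^{\frac1r}\big),\ \min_{1\le s<r,\ F_s\ge\delta}s\,(\delta/F_s)^{\frac1s}\Big\}.
\end{align}
Then $\lambda_\delta\le r$, and $\lambda_1=r$ because $F_s<1$ for $s<r$. Since $r\asymp n/M$, the claim \eqref{eq:main} is equivalent to
\begin{align}\label{eq:goal}
R(\delta)\asymp\frac\sigma M\sqrt{\frac n{\lambda_\delta}}.
\end{align}
We first check that constant factors in $\delta$ do not matter.

\begin{lemma}\label{lem:double}
If $Q\ge1$ is an integer and $0<\delta\le\delta'\le\min(1,Q\delta)$, then $\lambda_{\delta'}\le8Q^2\lambda_\delta$.
\end{lemma}

\begin{proof}
If $\lambda_\delta$ is attained by the first term of \eqref{eq:lam}, or by an $s$ with $F_s\ge\delta'$, the same term gives $\lambda_{\delta'}\le Q\lambda_\delta$. Otherwise it is attained by an $s$ with $\delta\le F_s<\delta'$, and then $\lambda_\delta\ge s/Q$. It suffices to show that $\lambda_{\delta'}\le s'$, where $s'=8Qs$. This is clear if $s'\ge r$. If $s'<r$, Lemma \ref{lem:basic}(iii) with $x=0$ gives $F_s\le4(D_s/D_{s'})F_{s'}\le F_{s'}/Q$. So $F_{s'}\ge\delta'$, and the term indexed by $s'$ gives $\lambda_{\delta'}\le s'$.
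\end{proof}

Take $a=1/96$, put $\mu=24\lambda/a^2$, and choose $\varepsilon$ so that $\mu=\lambda_\delta/2$. This $\varepsilon$ is a universal multiple of the right side of \eqref{eq:goal}. For $1\le s\le r$ let
\[\Delta_s=\frac{(W-D_{s-1})_+}{n-s}.\]
Proposition \ref{prop:match} and Lemma \ref{lem:basic}(ii) give $\E\Delta_s\le(\mu/s)^s$.

We claim that, on the event $\|V\|\le1/(4M)$,
\begin{align}\label{eq:cond}
\P\big(\|\widehat\theta-\theta\|\ge\varepsilon\mid S_n\big)\le112\Big[\sum_{s=1}^{r-1}(F_s-F_{s-1})\min(1,\Delta_s)+\min\Big(1,\frac{\Delta_r}\eta\Big)\Big].
\end{align}
If $W\ge D_*$, the last minimum equals one and the claim is trivial. If $W<D_*$, Lemmas \ref{lem:reduce} and \ref{lem:bin} bound the left side by $28\,G(W)$. Write $G(W)$ as the sum of the increments of $x\mapsto G(\min(x,W))$ over the intervals $[D_0,D_1],\dots,[D_{r-2},D_{r-1}],[D_{r-1},D_*]$. Applying Lemma \ref{lem:basic}(iii) on each interval proves \eqref{eq:cond}.

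We now take expectations, treating the bracket in three parts.
\begin{itemize}
\item The terms with $F_s<\delta$ contribute at most $\delta$, by telescoping.
\item A term with $F_s\ge\delta$ contributes at most $F_s(\mu/s)^s\le2^{-s}\delta$, by \eqref{eq:lam}. These add up to at most $\delta$.
\item Since $\Delta_r>0$ implies $\Delta_{r-1}>1$, and since $r\le2(r-1)$, the last term contributes at most
\[\min\Big\{\E\Delta_{r-1},\frac{\E\Delta_r}\eta\Big\}\le\min\Big\{\Big(\frac{\lambda_\delta}r\Big)^{r-1},\frac1\eta\Big(\frac{\lambda_\delta}r\Big)^r\Big\}\le\delta.\]
\end{itemize}
It remains to bound the probability that $\|V\|>1/(4M)$. From $r\le2n/M$ we get $\zeta\le8e\lambda/(ar)\le\mu/r\le\frac12$ and $n/(48aM)\ge r$. By Lemma \ref{lem:light}, this probability is at most $2(\mu/r)^r\le(\lambda_\delta/r)^r\le\delta$.

Altogether $T(\varepsilon)\le337\delta$. Replacing $\delta$ by $\delta/337$ and using Lemma \ref{lem:double} proves the upper bound in \eqref{eq:goal}.

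\subsection{Lower Bound for $r\ge2$}\label{app:lower}

It suffices to use real kernels. Multiplying by a unit vector embeds them in $\R^d$, and the geometric median of collinear points is their median.

\textbf{The model.} Each observation carries three independent Bernoulli marks, of types I, II and III, with probabilities $\rho,\alpha,\beta$ satisfying $\alpha\beta\le\rho$. A pair is \emph{active} if one of its members has mark I, or if one has mark II and the other has mark III. This has probability $q\le4\rho$. Let $h=A$ on active pairs and $h=0$ on the others, where $A=\sigma/\sqrt{4\rho}$. The model lies in $\mathcal M_\sigma$, and $0\le\theta\le4\rho A$. If at least half of the blocks contain an active pair, then $\widehat\theta\ge A/(2M)$. On that event,
\begin{align}\label{eq:hit}
\widehat\theta-\theta\ge\frac A{4M}=\frac\sigma{8M\sqrt\rho},\qquad\text{provided that }\rho\le\frac1{16M}.
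\end{align}

\textbf{A bias bound.} For this paragraph only, take $\alpha=0$ and $A=\sigma/\sqrt q$, so that $\theta=\sigma\sqrt q$. If $q=1/(4M)$, Markov's inequality shows that, with probability at least $\frac12$, fewer than half of the blocks contain an active pair. If instead $\rho=1/(2n)$, then $q\ge1/(2n)$, and with probability at least $\frac12$ no pair is active. On either event $\widehat\theta=0$. So, for every value of $r$,
\begin{align}\label{eq:bias}
R(\delta)\ge\max\Big\{\frac\sigma{2\sqrt M},\frac\sigma{\sqrt{2n}}\Big\},\qquad\delta<\tfrac12.
\end{align}

\textbf{Rare configurations.} We next prove that
\begin{align}\label{eq:rare}
\lambda_\delta\le\frac r{32}\implies T\Big(\frac\sigma{8M}\sqrt{\frac n{\lambda_\delta}}\Big)\ge\frac\delta{48}.
\end{align}
Take $\rho=\lambda_\delta/n\le1/(16M)$. By \eqref{eq:hit}, it is enough to show that at least half of the blocks contain an active pair with probability at least $\delta/48$.

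\emph{Case 1: $\lambda_\delta$ is attained by some $s<r$.} Take $\alpha=0$. By \eqref{eq:thin}, at least $s$ observations have mark I with probability at least $\delta/(2F_s)$. They then reach half of the blocks with probability at least $F_s$.

In the two remaining cases $\lambda_\delta$ equals the first term of \eqref{eq:lam}, so
\[(\lambda_\delta/r)^{r-1}\ge\delta,\qquad(\lambda_\delta/r)^r\ge\eta\delta.\]
By \eqref{eq:thin}, at least $r-1$ observations have mark I with probability at least $\frac12(\lambda_\delta/r)^{r-1}$. We condition on marks of type I for which this happens, and fix a set $I$ of $r-1$ marked indices.

\emph{Case 2: $\eta\ge1/n$.} Put $\ell=\lceil\eta(n-r)\rceil$, $\beta=\ell/(n-r)$ and $\alpha=\min(1,\rho/\beta)$. Since $n-r\ge n/2$, we have $\beta\le3\eta$. Some index outside $I$ has mark II with probability at least
\[1-e^{-n\alpha/2}\ge\frac12\min\Big(1,\frac{n\alpha}2\Big)\ge\frac16\min\Big(1,\frac{\lambda_\delta}{r\eta}\Big).\]
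Fix the first such index. With probability at least $\frac12$, at least $\ell$ of the other $n-r$ indices outside $I$ have mark III. There are then at least $D_{r-1}+\ell\ge D_*$ active pairs, and they reach half of the blocks with probability at least $F(\frac12)\ge\frac12$. The product of these bounds is
\[\frac1{48}\Big(\frac{\lambda_\delta}r\Big)^{r-1}\min\Big(1,\frac{\lambda_\delta}{r\eta}\Big)\ge\frac\delta{48}.\]

\emph{Case 3: $\eta<1/n$.} Take $\alpha=0$. Now $D_*-D_{r-1}<1$, so concavity gives
\[\frac12-\pi(D_{r-1})\le\pi'(D_{r-1})\le\frac{\pi(D_{r-1})}{D_{r-1}}\le\frac1{2(n-1)}\le\frac18.\]
For $B\sim\Bin(K,u)$ we have $u(1-u)F'(u)=\mathrm{Cov}(B,{\bf 1}_{B\ge k_0})\le\frac12\sqrt{Ku(1-u)}$. Hence $F'\le4\sqrt{K/15}$ on $[\frac38,\frac12]$. Since $K\le N$ and $n\ge5$,
\[F_{r-1}\ge\frac12-\frac2{n-1}\sqrt{\frac N{15}}\ge\frac12-\frac1{\sqrt6}>\frac1{24}.\]
So $I$ alone reaches half of the blocks with probability greater than $1/24$. This completes the proof of \eqref{eq:rare}.

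\textbf{Conclusion.} Given $\delta<\frac12$, let $\delta'=\min(1,49\delta)$. If $\lambda_{\delta'}\le r/32$, then $\delta'<1$, so $\delta'/48>\delta$ and we apply \eqref{eq:rare} at $\delta'$. Otherwise $\lambda_{\delta'}\gtrsim n/M$ and we apply \eqref{eq:bias}. In both cases $R(\delta)\gtrsim(\sigma/M)\sqrt{n/\lambda_{\delta'}}$. Lemma \ref{lem:double} now gives the lower bound in \eqref{eq:goal}.

\subsection{The Case $r=1$}

Since $\pi(D_1)\ge1-e^{-2M/n}$, we have $r=1$ whenever $M\ge n(\log2)/2$. Conversely, $r=1$ implies $M\ge n/4$ by Lemma \ref{lem:basic}(ii).

The complete U-statistic has total variance at most $2\sigma^2/n$. By the law of total variance, $\E\|U_k-\theta\|^2\le\sigma^2(2/n+1/M)\le6\sigma^2/n$. Lemma \ref{lem:geo} and Markov's inequality give $T(\varepsilon)\le12\sigma^2/(n\varepsilon^2)$, which is the upper bound.

For $\delta>1/256$ the lower bound follows from \eqref{eq:bias}. For $\delta\le1/256$, use the model of Appendix \ref{app:lower} with $\alpha=0$ and $\rho=8\delta/n$. Then $\theta\le A/(8n)$, and some index $i$ has mark I with probability at least $1-e^{-8\delta}\ge4\delta$.

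The number of draws in a block that contain $i$ has mean $\nu=2M/n$ and variance at most $\nu$. It is at least $\nu/4$ with probability at least $\frac12$. For $\nu\le4$ this holds because $\pi(D_1)\ge\frac12$, and for $\nu>4$ it follows from Chebyshev's inequality. Each such block has $U_k\ge A/(2n)$. Hence, with probability at least $2\delta$, we have $\widehat\theta\ge A/(4n)$ and
\[\widehat\theta-\theta\ge\frac A{8n}=\frac\sigma{8\sqrt{32\,n\delta}}.\]
This completes the proof of Theorem \ref{thm:main}.\hfill$\square$

\section{Proof of Theorem \ref{thm:stair}}\label{app:stair}

For the Across and Bernoulli schemes, let $\pi$ and $D_*$ be those of WoR. Two facts hold under all four schemes.
\begin{enumerate}
\item[(a)] A block meets a given set of $xn$ pairs with probability $1-e^{-2cx}+o(1)$, uniformly for bounded $x$. Also $\pi(xn)=1-e^{-2cx}+o(1)$.
\item[(b)] Uniformly over functions $f$ with values in $[0,1]$, the variance of $K^{-1}\sum_kf(\J_k)$ tends to zero.
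\end{enumerate}
Fact (a) follows from $Mn/N\to2c$. Fact (b) is immediate for independent blocks. Under Across, two blocks form a uniformly random ordered edge of the Kneser graph, which joins disjoint $M$-subsets of an $N$-set. The nontrivial eigenvalues of its normalized adjacency matrix have modulus at most $M/(N-M)$ \cite{Lov}. So the variance in (b) is at most $1/K+M/(N-M)$, which tends to zero.

\textbf{Upper bound.} Let $\varepsilon=\gamma\sigma/\sqrt n$, so that $\lambda\to(c\gamma)^{-2}$. Take $a=\min\{\frac14,\frac1{96cs}\}$, and let $x$ be the midpoint of the nonempty interval $(s-1,(\log2)/(2c))$. By (a), $xn<D_*$ for large $n$. On the event
\[\mathcal E=\{W\le xn,\ \|V\|\le1/(4M)\},\]
Lemma \ref{lem:reduce} gives $\E[Z_k\mid S_n]\le1-e^{-2cx}+o(1)$, uniformly, for the first three schemes.

The same bound holds for Bernoulli sampling. By (a), a block meets a heavy pair with probability $\pi(H)+o(1)$. Given that it does not, and that its size is $M'\ge1$, it is a uniform $M'$-subset of the light pairs. The second-moment term in \eqref{eq:EZ}, which is bounded on $\mathcal E$, is then multiplied by $M/M'$. Since $M'/M\to1$ in probability and $Z_k\le1$, the bound changes by $o(1)$. The first claim of Lemma \ref{lem:reduce} does not depend on the scheme.

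As $1-e^{-2cx}<\frac12$, fact (b) and Chebyshev's inequality show that the conditional failure probability tends to zero uniformly on $\mathcal E$. For large $n$ we have $n/(48aM)\ge s$ and $D_{s-1}\le(s-1)n\le N/2$. Proposition \ref{prop:match} and Lemma \ref{lem:light} then give
\[\P(\mathcal E^c)\le\frac1{17(x-s+1)}\Big(\frac{24\lambda}{a^2s}\Big)^s+2\zeta^s,\]
the bound being trivial if $\zeta>1$. The right side converges to $C_2\gamma^{-2s}$, with $C_2$ depending only on $c$.

\textbf{Lower bound.} Use the model of Appendix \ref{app:lower} with $\rho=t/n$, $\alpha=1/n$ and $\beta=t$, where $t=t_0/\gamma^2$. Choose $t_0\in(0,1]$, depending only on $c$, so that for large $n$,
\[\rho\le\frac1{32M},\qquad\frac\sigma{16M\sqrt\rho}\ge\frac{\gamma\sigma}{\sqrt n}.\]
Call a block \emph{spoiled} if it contains an active pair and has size at most $2M$. The size condition matters only for Bernoulli sampling, where it holds with probability tending to one. By \eqref{eq:hit} with $2M$ in place of $M$, the error is at least $\gamma\sigma/\sqrt n$ once half of the blocks are spoiled.

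Consider the event that $s$ indices have mark I, a further index has mark II, and at least $tn/2$ of the remaining indices have mark III. By \eqref{eq:thin} and the law of large numbers, it has probability at least $\frac12(t/s)^s(1-e^{-1})-o(1)$. On this event there are at least $(s+t/2)n-O(1)$ active pairs. Since $2c(s+t/2)>\log2$, facts (a) and (b) show that half of the blocks are spoiled with conditional probability tending to one. We may therefore take $C_1=\frac12(1-e^{-1})(t_0/s)^s$.\hfill$\square$

\section{Proofs of the Impossibility Results}\label{app:cor}

\begin{proof}[Proof of Corollary \ref{cor:necessary}]
The first bound follows from \eqref{eq:bias}. If $r=1$, Theorem \ref{thm:main} gives $e^L/L\lesssim B^2$. Then $L\lesssim\log B$, and the other two bounds follow.

Let $r\ge2$ and put $x=L/r\asymp LM/n$. The first term of \eqref{eq:main} gives $R(\delta)^2\gtrsim\sigma^2e^x/M$. Hence $e^x/x\lesssim B^2$, so $x\lesssim\log B$. This is the second bound.

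For $s<r$, Lemma \ref{lem:basic} gives $\pi(D_s)\ge Ms/(2n)\ge s/(8r)$, and so $F_s\ge(s/(8r))^K$. Put $y=8r\delta^{1/K}$. If $y\le1$, the term $s=1$ of \eqref{eq:lam} gives $\lambda_\delta\le y^K\le y$. If $y>1$, then $s=\lceil y\rceil$ satisfies either $s\ge r$ or $F_s\ge\delta$, so $\lambda_\delta\le s\le2y$. By \eqref{eq:goal}, $R(\delta)^2\gtrsim\sigma^2e^{L/K}/M$. Therefore $e^{L/K}\lesssim B^2x\lesssim B^2\log B$, which is the third bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:price}]
If $r=1$, then $n/4\le M\le n$ and $L\le16$, so both sides have order $\sigma/\sqrt n$. Let $r\ge2$. Since $L\le16r^2$, the first term of \eqref{eq:main} has order $e^{L/(2r)}$.

We show that the other terms are no larger in order. For $1\le s<r$ put $j=r-1-s$. Lemma \ref{lem:basic} gives
\[\frac12-\pi(D_s)\ge\frac M{2N}(D_{r-1}-D_s)\ge\frac{Mj}{2n}\ge\frac j{8r}.\]
By Hoeffding's inequality, $F_s\le\exp(-Kj^2/(32r^2))$. If $F_s\ge\delta$, the condition $K\ge128L$ forces $j\le r/2$, and hence $s\ge r/4$. Maximizing a quadratic in $j$, we get
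\[\frac1s\log\frac{F_s}\delta-\frac Lr\le\frac1s\Big(\frac Lr+\frac{Lj}r-\frac{Kj^2}{32r^2}\Big)\le\frac4r\Big(\frac Lr+\frac{8L^2}K\Big)\lesssim1,\]
where the last step uses $L^2/K\le n/M\le4r$. Thus $R(\delta)\asymp\sigma M^{-1/2}e^{L/(2r)}$.

It remains to estimate $r$. The definition of $D_*$ gives
\[(N-M)(1-2^{-1/M})\le D_*\le N(1-2^{-1/M}),\]
so $D_*=N\log2/M+O(1+N/M^2)$. We also have $D_*=r(n-1)+O(n+r^2)$. Since $r\asymp n/M$, it follows that
\[r=\frac{n\log2}{2M}+O\Big(1+\frac n{M^2}\Big),\qquad\Big|\frac L{2r}-\frac{ML}{n\log2}\Big|\lesssim\frac{LM^2}{n^2}+\frac Ln\le2.\qedhere\]
\end{proof}

\end{document}
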